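# A Short Proof of Convergence for Picard-Based Parameter Estimation in Nonlinear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient-contractive algorithm of Talitckii and Peet, which fits a nonlinear differential equation to sampled outputs by alternating a projected gradient step with a relaxed Picard step. We give a short proof of their linear convergence theorem under the original hypotheses. A Picard iterate and its parameter derivative together form a Picard iterate of one larger system, so the classical factorial estimate controls both. We then fix the order of the iterate before choosing the step sizes, which removes the need for smoothness bounds that are uniform in this order. The argument also proves their abstract contraction theorem. Finally, an example shows that the norm in the printed convergence estimate needs a small correction.

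## 1 Introduction

Models of physical and biological systems usually contain constants that have to be inferred from experiments. Specifically, suppose that

$$\dot v(t)=f(t,v(t),\theta),\qquad v(0)=x,\qquad y(t)=g(t,v(t),\theta),\tag{1}$$

where $f$ and $g$ are known, and that $x$ and $\theta$ are to be recovered from finitely many noisy samples of $y$. Gradient descent on the least-squares error calls for derivatives of the solution map, for which there is seldom a formula.

Talitckii and Peet [10] avoid the solution map by keeping an approximate trajectory $\mathbf u$. Their algorithm differentiates the loss through $n$ Picard iterations started at $\mathbf u$, takes a projected gradient step in $(x,\theta)$, and then moves $\mathbf u$ toward its Picard image. Their main theorem [10, Thm. 15] gives linear convergence under smoothness and strong convexity assumptions. It is deduced from an abstract contraction theorem [10, Thm. 7]. The proof estimates separately how the iterates, their gradients and the gradient of the loss vary with $(x,\theta)$ and with $\mathbf u$, tracking the dependence on $n$ throughout [10, Lems. 10, 14, 16–18]. We know of no other proof; the sequel [11] refers to [10] for convergence.

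The techniques needed to shorten this argument are classical. Picard iteration for a system together with its variational equation is used to prove differentiability of flows by Arnold [1, §32] and Sotomayor [8]; see also Izzo [5] for the convergence of derivatives of Picard iterates. Derivatives of general fixed-point iterations are studied in [3, 4]. Coupled updates of a parameter and a state have been analyzed for one-shot inversion [2] and bilevel optimization [6, 9], in [6] by a small-gain argument. Our estimate for the projected gradient step is the usual one for variational inequalities [7], and the comparison of the two updates in a sum norm follows [10].

Our proof differs from that of [10] in two ways. After recalling the algorithm in Sec. 2, we show in Sec. 3 that $n$ can be fixed first, without reference to the Lipschitz constant of the gradient in $(x,\theta)$. That constant then only has to be finite, and is never estimated. In Sec. 4, we obtain the remaining estimate by applying Picard's factorial bound once, to the system enlarged by its variational equation. The main theorem follows in Sec. 5. No result of [10] is used.

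The convergence estimate is proved with $(x,\theta)$ measured as one Euclidean vector. The display in [10, Thm. 15] instead adds the norms of $x$ and $\theta$. We prove that form with a factor $\sqrt2$, and show in Sec. 6 that it is false with factor $1$.

### Notation

We write $|\cdot|$ for the Euclidean norm, $B_a$ for the closed ball of radius $a$, and $D_z$ for the Jacobian in $z$, taken pointwise in time. Other norms are written $\|\cdot\|$. Matrices carry the induced norm, a pair consisting of a state and a matrix carries the sum of their norms, and functions of time carry the supremum norm. The Euclidean projection $\Pi_Z$ onto a closed convex set $Z$ is nonexpansive. A function $\ell$ is $\mu$-strongly convex if $\ell-\frac\mu2|\cdot|^2$ is convex. For differentiable $\ell$, this implies $\langle\nabla\ell(z)-\nabla\ell(z'),z-z'\rangle\ge\mu|z-z'|^2$.

## 2 The Estimation Problem and the Algorithm

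In this section, we recall the setting of [10]. Let $X\subset\mathbb R^{n_x}$ and $\Theta\subset\mathbb R^{n_\theta}$ be nonempty, compact and convex. Let $\Gamma=[0,JT]$ and $f,g\in C^1(\Gamma\times\mathbb R^{n_x}\times\Theta)$, and put $a=2\max_{x\in X}|x|$. On $\Gamma\times B_a\times\Theta$, let $M$ bound $|f|$ and let $K_x$ be the Lipschitz constant of $f$ in the state. As in [10], we assume throughout that

$$TK_x<1,\qquad TM<a/2.\tag{2}$$

Each of the $J$ subintervals of length $T$ has its own initial state. The finite-dimensional unknown is therefore

$$z=(x,\theta)\in Z:=X^J\times\Theta,\qquad x=(x^{(1)},\dots,x^{(J)}).$$

Stacked states $v$ lie in $\Omega:=B_a^J$ and have norm $\|v\|=\max_j|v^{(j)}|$. Trajectories lie in $U:=C([0,T],\Omega)$. Let $F(t,v,z)$ have blocks $f(t+(j-1)T,v^{(j)},\theta)$. The Picard operator is

$$(\mathcal P_z\mathbf u)(t)=x+\int_0^tF(s,\mathbf u(s),z)\,ds.\tag{3}$$

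Given samples $y_i$ at times $t_i=(j_i-1)T+\tau_i$, with $\tau_i\in[0,T]$, and a weight $\lambda\ge0$, the loss is

$$L(z,\mathbf u)=\frac1{2N_s}\sum_{i=1}^{N_s}\big|y_i-g(t_i,\mathbf u^{(j_i)}(\tau_i),\theta)\big|^2+\lambda\sum_{j=1}^{J-1}\big|\mathbf u^{(j)}(T)-x^{(j+1)}\big|^2.\tag{4}$$

The function called $L_{\lambda,n}$ in [10] is $L(z,\mathcal P_z^n\mathbf u)$. Denote its gradient by

$$G_n(z,\mathbf u):=\nabla_z\big[L(z,\mathcal P_z^n\mathbf u)\big].$$

For step sizes $\alpha>0$ and $\sigma\in(0,1]$, define $\mathcal T(z,\mathbf u)=(z^+,\mathbf u^+)$ by

$$z^+=\Pi_Z\big[z-\alpha G_n(z,\mathbf u)\big],\qquad \mathbf u^+=(1-\sigma)\mathbf u+\sigma\mathcal P_{z^+}\mathbf u.\tag{5}$$

Since $\Pi_Z$ acts factor by factor, iterating $\mathcal T$ is exactly Alg. 4 of [10]. The case $J=1$ is their Alg. 3.

## 3 A Contraction Criterion for Gradient-Contractive Algorithms

In this section, we study (5) for general $\mathcal P$ and $L$. Let $Z\subset\mathbb R^d$ be nonempty, compact and convex. Let $U$ be a nonempty, closed, convex set of continuous functions on an interval, all with values in a compact convex set $\Omega\subset\mathbb R^m$. Let $\mathcal P_z:U\to U$ for $z\in Z$, and write

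$$W_n(z,\mathbf u):=\big(\mathcal P_z^n\mathbf u,\ D_z\mathcal P_z^n\mathbf u\big).$$

**Proposition 1.** *Suppose there are constants $p,R,\mu>0$ and $q\in[0,1)$, and nonnegative numbers $\varepsilon_n\to0$, such that the following hold for all large $n$, all $z,z'\in Z$ and all $\mathbf u,\mathbf u'\in U$.*

1. *$\|\mathcal P_z\mathbf u-\mathcal P_{z'}\mathbf u'\|\le p|z-z'|+q\|\mathbf u-\mathbf u'\|$.*
2. *$W_n$ exists and is Lipschitz on $Z\times U$, with a constant that may depend on $n$. Moreover,*
$$\|D_z\mathcal P_z^n\mathbf u\|\le R,\qquad\|W_n(z,\mathbf u)-W_n(z,\mathbf u')\|\le\varepsilon_n\|\mathbf u-\mathbf u'\|.$$
3. *$L(z,\mathbf u)=\sum_iL_i(z,\mathbf u(\tau_i))$ is a finite sum, and each $L_i\in C^1(Z\times\Omega)$ has a Lipschitz gradient.*
4. *$z\mapsto L(z,\mathcal P_z^n\mathbf u)$ is $\mu$-strongly convex on $Z$.*

*Then for every sufficiently large $n$ there are $\alpha>0$, $\sigma\in(0,1]$ and $\nu\in(0,1)$ such that $\mathcal T$ is a $\nu$-contraction of $Z\times U$ in the norm $|z|+\|\mathbf u\|$. It has a unique fixed point $(z^*,\mathbf u^*)$, and every orbit $(z_k,\mathbf u_k)=\mathcal T^k(z_0,\mathbf u_0)$ satisfies*

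$$|z_k-z^*|+\|\mathbf u_k-\mathbf u^*\|\le\nu^k\big(|z_0-z^*|+\|\mathbf u_0-\mathbf u^*\|\big).\tag{6}$$

**Proof.** We choose the order first and the step sizes second.

**Choice of $n$.** By the chain rule, $G_n(z,\mathbf u)=H(z,W_n(z,\mathbf u))$, where

$$H(z,\mathbf v,S)=\sum_i\Big[\nabla_1L_i(z,\mathbf v(\tau_i))+S(\tau_i)^\top\nabla_2L_i(z,\mathbf v(\tau_i))\Big]$$

and $\nabla_1,\nabla_2$ are the partial gradients. The map $H$ does not involve $n$. On $Z\times U\times\{\|S\|\le R\}$ it is a sum of products of bounded Lipschitz maps, so it has a Lipschitz constant $h$. By Condition 2, $G_n$ is Lipschitz, and its constant in $\mathbf u$ is at most $h\varepsilon_n$.

Fix $n$ so large that $\varepsilon:=h\varepsilon_n<\mu(1-q)/p$. Then fix $c$ with

$$\frac{\varepsilon}{1-q}<c<\frac\mu p,\tag{7}$$

and let $K\ge\mu$ be any Lipschitz constant of this $G_n$ in $z$.

**Choice of $\alpha$ and $\sigma$.** Let $0<\alpha\le1/c$ and $\sigma=c\alpha$. Since $U$ is convex, $\mathcal T$ maps $Z\times U$ into itself. Take two points $(z,\mathbf u)$ and $(z',\mathbf u')$, and write $\Delta$ for the difference of corresponding quantities. Expanding the square and using Condition 4 gives

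$$\big|\Delta z-\alpha\big(G_n(z,\mathbf u)-G_n(z',\mathbf u)\big)\big|\le\rho|\Delta z|,\qquad\rho:=\sqrt{1-2\alpha\mu+\alpha^2K^2}.$$

Nonexpansiveness of $\Pi_Z$ and Condition 1 now give

$$|\Delta z^+|\le\rho|\Delta z|+\alpha\varepsilon\|\Delta\mathbf u\|,\qquad\|\Delta\mathbf u^+\|\le\sigma p|\Delta z^+|+\big(1-\sigma(1-q)\big)\|\Delta\mathbf u\|.$$

Hence $|\Delta z^+|+\|\Delta\mathbf u^+\|\le\nu_1|\Delta z|+\nu_2\|\Delta\mathbf u\|$, where, as $\alpha\to0$,

$$\begin{aligned}\nu_1&=(1+\sigma p)\rho=1-\alpha(\mu-cp)+O(\alpha^2),\\ \nu_2&=1-\sigma(1-q)+(1+\sigma p)\alpha\varepsilon=1-\alpha\big(c(1-q)-\varepsilon\big)+O(\alpha^2).\end{aligned}$$

By (7), $\nu:=\max\{\nu_1,\nu_2\}\in(0,1)$ for small $\alpha$. Since $Z\times U$ is complete, Banach's fixed-point theorem gives the fixed point and (6). ∎

The abstract theorem of [10] is a special case. We record it here, although Secs. 4 and 5 do not need it.

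**Corollary 2** ([10, Thm. 7]). *The conclusion of Prop. 1 holds if Conditions 1 and 2 are replaced by the following.*

- *$\mathcal P_z$ is a $q$-contraction, with $q\in[0,1)$ independent of $z$, and $D_z\mathcal P_z\mathbf u$ exists and is Lipschitz on $Z\times U$.*
- *There are $q_0\in[0,1)$ and $K_0>0$ such that, for all large $n$, all $z,z'\in Z$ and all $\mathbf u,\mathbf u'\in U$,*
$$\|D_z\mathcal P_z^n\mathbf u-D_z\mathcal P_{z'}^n\mathbf u'\|\le K_0|z-z'|+q_0^n\|\mathbf u-\mathbf u'\|.$$

**Proof.** We may assume that $Z$ has interior points by working in its affine hull. This does not change $\mathcal T$, because $\Pi_Z$ ignores components normal to that hull.

Being Lipschitz on a bounded set, $D_z\mathcal P_z\mathbf u$ is bounded by some $p>0$. The mean value inequality gives Condition 1. With $R=p/(1-q)$, so that $p+qR=R$, induction gives

$$\|\mathcal P_z^n\mathbf u-\mathcal P_{z'}^n\mathbf u'\|\le R|z-z'|+q^n\|\mathbf u-\mathbf u'\|.$$

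Thus, for large $n$, $\|D_z\mathcal P_z^n\mathbf u\|\le R$ in the interior of $Z$, and by continuity on all of $Z$. Condition 2 follows with $\varepsilon_n=q^n+q_0^n$. ∎

## 4 Gradients of Picard Iterates as Picard Iterates

We now return to the setting of Sec. 2 and verify Conditions 1 and 2 for the Picard operator.

**Lemma 3.** *Suppose $D_vf$ and $D_\theta f$ are Lipschitz in $(v,\theta)\in B_a\times\Theta$, uniformly in $t\in\Gamma$. Then the operator (3) maps $U$ into itself and satisfies Conditions 1 and 2 of Prop. 1.*

**Proof.** Let $E$ be the matrix of $z\mapsto x$, so that $\|E\|\le1$. On $[0,T]\times\Omega\times Z$ we have $\|F\|\le M$ and $\|D_vF\|\le K_x$, and by compactness $\|D_zF\|\le K_z$ for some $K_z$. Put

$$q=TK_x,\qquad p=1+TK_z,\qquad R=p/(1-q).$$

By (2), $q<1$ and $\|\mathcal P_z\mathbf u\|\le a/2+TM\le a$, so $\mathcal P_z$ maps $U$ into itself. The mean value inequality under the integral in (3) gives Condition 1.

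Next, adjoin the variational equation. For $w=(v,S)$, define a vector field and its Picard operator by

$$\hat F(t,w,z)=\big(F(t,v,z),\ D_vF(t,v,z)S+D_zF(t,v,z)\big),$$

$$(\mathcal Q_z\mathbf w)(t)=(x,E)+\int_0^t\hat F(s,\mathbf w(s),z)\,ds.$$

Differentiating under the integral sign shows, by induction on $n$, that $W_n(z,\mathbf u)(t)$ exists, is continuous in $(t,z)$, and satisfies $W_{n+1}=\mathcal Q_zW_n$. That is,

$$W_n(z,\mathbf u)=\mathcal Q_z^n(\mathbf u,0).\tag{8}$$

Let $\hat\Omega=\Omega\times\{\|S\|\le R\}$ and $\hat U=C([0,T],\hat\Omega)$. The operator $\mathcal Q_z$ maps $\hat U$ into itself: its first component is $\mathcal P_z$, and its second has norm at most

$$1+T(K_xR+K_z)=p+qR=R.$$

In particular, (8) gives $\|D_z\mathcal P_z^n\mathbf u\|\le R$.

On $\hat\Omega\times Z$, the field $\hat F$ is built from sums and products of bounded Lipschitz maps. It therefore has a Lipschitz constant $\hat K$ in $(w,z)$, independent of $t$. Hence $(z,\mathbf w)\mapsto\mathcal Q_z\mathbf w$ is Lipschitz on $Z\times\hat U$, and so is each finite composition $W_n$ on $Z\times U$.

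Finally, for $\mathbf w,\mathbf w'\in\hat U$, the functions $\delta_n(t)=\|(\mathcal Q_z^n\mathbf w)(t)-(\mathcal Q_z^n\mathbf w')(t)\|$ satisfy $\delta_{n+1}(t)\le\hat K\int_0^t\delta_n(s)\,ds$. Induction gives Picard's estimate

$$\delta_n(t)\le\frac{(\hat Kt)^n}{n!}\|\mathbf w-\mathbf w'\|.\tag{9}$$

Taking $\mathbf w=(\mathbf u,0)$ and $\mathbf w'=(\mathbf u',0)$ completes Condition 2, with $\varepsilon_n=(\hat KT)^n/n!$. ∎

## 5 Convergence of the Extended Algorithm

In this section, we combine Prop. 1 and Lem. 3 to prove the main theorem.

**Theorem 4** ([10, Thm. 15]). *In the setting of Sec. 2, suppose that the derivatives of $f$ and $g$ in $v$ and $\theta$ are Lipschitz on $B_a\times\Theta$, uniformly in $t$. Suppose there is $\mu>0$ such that $L_{\lambda,n}(\cdot,\mathbf u)$ is $\mu$-strongly convex on $X^J\times\Theta$ for all $\mathbf u\in U$ and all large $n$.*

*Then for every sufficiently large $n$ there are $\alpha>0$, $\sigma\in(0,1]$, $\nu\in(0,1)$ and a fixed point $(x^*,\theta^*,\mathbf u^*)$ of $\mathcal T$ such that every orbit in $Z\times U$ satisfies, for all $k\ge0$,*

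$$|(x_k,\theta_k)-(x^*,\theta^*)|+\|\mathbf u_k-\mathbf u^*\|\le\nu^k\big(|(x_0,\theta_0)-(x^*,\theta^*)|+\|\mathbf u_0-\mathbf u^*\|\big).\tag{10}$$

*Consequently, $e_k:=|x_k-x^*|+|\theta_k-\theta^*|+\|\mathbf u_k-\mathbf u^*\|$ satisfies*

$$e_k\le\sqrt2\,\nu^ke_0.\tag{11}$$

**Proof.** The set $U$ is closed and convex. Lem. 3 gives Conditions 1 and 2 of Prop. 1, and Condition 4 is assumed.

Each term of (4) is a multiple of $|r(z,\mathbf u(\tau))|^2$, where $\tau\in[0,T]$ and $r$ has a Lipschitz derivative on the compact convex set $Z\times\Omega$. Both $r$ and $Dr$ are then bounded and Lipschitz, so $\nabla|r|^2=2(Dr)^\top r$ is Lipschitz. This is Condition 3.

Prop. 1 now gives (10). Inequality (11) follows from $|(x,\theta)|\le|x|+|\theta|\le\sqrt2\,|(x,\theta)|$. ∎

**Remark 1.** At the fixed point, (5) gives $\mathbf u^*=\mathcal P_{z^*}\mathbf u^*$ and $\langle G_n(z^*,\mathbf u^*),z-z^*\rangle\ge0$ for all $z\in Z$. Thus $\mathbf u^*$ solves the differential equation on each subinterval. If $z^*$ is interior, then $G_n(z^*,\mathbf u^*)=0$, which is the approximate KKT condition of [10].

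**Remark 2.** Like the theorems of [10], ours assert the existence of suitable step sizes. The proof in [10] takes $\alpha=2/(\mu+K)$, with $K$ uniform in $n$. We take $\alpha$ small after $n$ is fixed, which is why no uniform $K$ is needed.

## 6 An Example Concerning the Choice of Norm

The inequality printed in [10, Thm. 15] is $e_k\le\nu^ke_0$. The proof there treats $(x,\theta)$ as one variable and uses a Euclidean estimate for the gradient step, so the inequality it supports is (10). We now show that the printed form can fail for every choice of $\alpha$, $\sigma$ and $n\ge1$.

Let $J=1$, $X=\Theta=[-1,1]$, $f(t,v,\theta)=\theta$, $g(t,v,\theta)=v$ and $T=3/4$. Then $a=2$, $M=1$ and $K_x=0$, so (2) holds. Take $y_1=y_2=0$ at $t_1=0$ and $t_2=1/2$. For all $n\ge1$ and $\mathbf u\in U$,

$$(\mathcal P_z^n\mathbf u)(t)=x+\theta t,\qquad L_{\lambda,n}=\tfrac14x^2+\tfrac14\big(x+\tfrac\theta2\big)^2.$$

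This quadratic form is positive definite, so all the hypotheses hold.

The origin is fixed by $\mathcal T$, so it is the only possible common limit of the orbits. Start from $x_0=0$, $\theta_0=s:=1/(1+\alpha)$ and $\mathbf u_0=0$. The gradient there is $(s/4,s/8)$ and the projection is inactive. Hence $x_1=-\alpha s/4$ and $\theta_1=(1-\alpha/8)s$, which gives

$$e_1\ge\frac{\alpha s}4+\Big(1-\frac\alpha8\Big)s=\Big(1+\frac\alpha8\Big)e_0>e_0.$$

Thus the factor $\sqrt2$ in (11) cannot be replaced by $1$.

We have read the convexity hypothesis of [10] as applying to $n\ge1$. Since $L_{\lambda,0}$ does not depend on $x^{(1)}$, imposing it at $n=0$ as well would force $X$ to be a single point. In that case, (10) is the printed inequality.

## 7 Conclusion

We have derived both convergence theorems for the gradient-contractive algorithms of [10] from one contraction criterion. For differential equations, the criterion is verified by the identity $W_n=\mathcal Q_z^n(\mathbf u,0)$ and Picard's estimate, which make the computed gradient nearly insensitive to the stored trajectory. Once $n$ is large enough for (7) to be solvable, sufficiently small step sizes in the ratio $\sigma/\alpha=c$ make the algorithm a contraction.

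## References

[1] V. I. Arnold. *Ordinary Differential Equations*. MIT Press, 1973.

[2] M. Bonazzoli, H. Haddar, and T. A. Vu. Convergence analysis of multi-step one-shot methods for linear inverse problems. arXiv:2207.10372, 2022.

[3] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1:13–21, 1992.

[4] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo. On the iteration complexity of hypergradient computation. In *International Conference on Machine Learning*, 2020.

[5] A. J. Izzo. $C^r$ convergence of Picard's successive approximations. *Proceedings of the American Mathematical Society*, 127:2059–2063, 1999.

[6] J. Li, S. Pu, J. Chen, and J. Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.

[7] J.-L. Lions and G. Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20:493–519, 1967.

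[8] J. Sotomayor. Smooth dependence of solutions of differential equations on initial data: a simple proof. *Boletim da Sociedade Brasileira de Matemática*, 4:55–59, 1973.

[9] E. Suonperä and T. Valkonen. Linearly convergent bilevel optimization with single-step inner methods. arXiv:2205.04862, 2022.

[10] A. Talitckii and M. M. Peet. Picard iteration for parameter estimation in nonlinear ordinary differential equations using low-quality data. arXiv:2412.20216, 2024.

[11] A. Talitckii and M. M. Peet. Picard iteration for parameter estimation in nonlinear dynamic models of aircraft and spacecraft. arXiv:2604.12885, 2026.
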